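\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sT}{\mathbb{T}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\del}{\mathrm{del}}
\title{Tightness of Collective Certificates:\\ A Short Proof via Minimal Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The collective robustness certificate of Schuchardt, Bojchevski, Gasteiger and G\"unnemann counts the node predictions that survive a single perturbation of a graph. Their main theorem states that, with sparsity-aware randomized smoothing, this count is attained by some local classifier and some admissible attack. Its proof distinguishes three kinds of nodes and draws on a locality lemma, a likelihood-ratio analysis and a monotonicity assumption. We give a proof that needs none of these. Each node reads only a minimal set of perturbed bits that defeats its base certificate, or no bits if it is not attacked. One formula then defines the classifier at every node, and one identity yields all three claims of the theorem.
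\end{abstract}

\section{Introduction}

Randomized smoothing certifies a prediction from very little information, namely its probability under input noise. Such a certificate is called \emph{tight} if some classifier consistent with this information is exactly as vulnerable as the certificate allows. For a single prediction, tightness was shown by \citet{Cohen2019} for Gaussian noise, and by \citet{Lee2019}, \citet{Bojchevski2020} and \citet{Wang2021} for discrete data and graphs. All of these works use likelihood-ratio tests.

A node classifier makes many predictions from one graph, each within its own receptive field. \citet{Schuchardt2021} combine per-node \emph{base certificates} into an integer program that distributes the adversary's budget over these fields. Their Theorem~1 states that this \emph{collective certificate} is tight for the base certificate of \citet{Bojchevski2020}. Collective certificates have since been developed for softly local models \citep{Schuchardt2023}, node injection \citep{Lai2024} and label poisoning \citep{Sabanayagam2025}. We know of no proof of the tightness theorem other than the original one.

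That proof confronts each target node with \emph{all} perturbations in its receptive field. For a node that is meant to survive, it keeps the given classifier, and so it must know that this classifier withstands them. For a node that is meant to fall, the program only says that the perturbations reach or exceed an uncertifiable budget, and so it must know that larger budgets remain uncertifiable.

Both tasks disappear if we let the classifier \emph{ignore} perturbations. A node that is meant to fall reads just enough perturbed bits to meet the uncertifiable budget exactly. We call these bits its \emph{witness}. A node that is meant to survive has the empty witness. We retain two ingredients of \citet{Schuchardt2021}: turning a budget allocation into a graph, and reading a solution of the base certificate's linear program as a classifier, an idea that goes back to \citet{Lee2019}. The resulting proof:
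\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=0pt]
\item Treats attacked, surviving and untargeted nodes with the same formula.
\item Uses only the definitions of the two programs, and no lemma or external result.
\item Yields a classifier that is local on all graphs, already before smoothing.
\end{itemize}
Sections~\ref{sec:prelim} to~\ref{sec:collective} restate the setting of \citet{Schuchardt2021} in set notation. The whole proof is in Section~\ref{sec:tight}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Graphs and perturbations.}
A graph consists of an attribute matrix in $\{0,1\}^{N\times D}$ and a directed adjacency matrix in $\{0,1\}^{N\times N}$. We view it as one bit vector, indexed by attribute and adjacency \emph{positions}. Fix the clean graph $x=(X,A)$. The zeros of $X$, the ones of $X$, the zeros of $A$ and the ones of $A$ are the positions of \emph{type} $1$, $2$, $3$ and $4$, respectively. For a set $S$ of positions, $c(S)\in\N^4$ counts its elements by type, and $x^S$ is $x$ with the bits in $S$ flipped. Vectors are compared componentwise.

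\textbf{Threat model.}
The adversary has target nodes $\sT\subseteq\{1,\dots,N\}$, a global budget $r\in\N^4$, local budgets $\ell^{(n)}\in\N^4$ and a limit $\sigma$ on the number of controlled nodes. Let $S_n$ be the part of $S$ in row $n$ of the two matrices. The graph $x^S$ is \emph{admissible} if
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item $c(S)\le r$,
\item $c(S_n)\le \ell^{(n)}$ for every node $n$, and
\item some set of at most $\sigma$ nodes contains the node of each attribute position in $S$ and an endpoint of each adjacency position in $S$.
\end{enumerate}

\textbf{Smoothed classifiers.}
The noise $\phi$ flips each bit of its input independently. The flip probability is $\theta_{X_\add}$ for an attribute bit that is currently $0$ and $\theta_{X_\del}$ for one that is currently $1$. For adjacency bits it is $\theta_{A_\add}$ and $\theta_{A_\del}$. A possibly non-deterministic classifier $h$, assigning one of $C$ classes to each node, has the smoothed version
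\[
f_n(z)=\operatorname*{argmax}_{y\in\{1,\dots,C\}}\Pr[h_n(\phi(z))=y].
\]
We write $y_n=f_n(x)$ and $p_n=\Pr[h_n(\phi(x))=y_n]$.

\textbf{Receptive fields.}
Node $n$ comes with indicators $\psi^{(n)}\in\{0,1\}^N$ and $\Psi^{(n)}\in\{0,1\}^{N\times N}$, which mark attribute rows and adjacency entries. The marked positions form its receptive field $R_n$. Admissible graphs that agree on $R_n$ receive the same prediction from $f_n$.

\section{Base certificates}\label{sec:base}

For a set $E$ of positions and a graph $z$, let $q_E(z)\in\N^2$ count the attribute positions and the adjacency positions of $E$ at which $z$ agrees with $x$. The base certificate for the budget $\rho=c(E)$ is defined by the linear program \citep[Appendix~E.1]{Schuchardt2021}
\begin{equation}\label{eq:lp}
\Lambda_n(\rho)=\min_H\ \Ex\big[H\big(q_E(\phi(x^E))\big)\big]
\qquad\text{s.t.}\qquad
\Ex\big[H\big(q_E(\phi(x))\big)\big]=p_n,
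\end{equation}
over tables $H:\{0,\dots,\rho_1+\rho_2\}\times\{0,\dots,\rho_3+\rho_4\}\to[0,1]$. In both expectations, the counts are sums of independent Bernoulli variables, one per position, with parameters determined by the type. Hence the program depends on $E$ only through $\rho$, and these sums define it for every $\rho\in\N^4$. The minimum is attained, since the feasible set is compact and contains $H\equiv p_n$.

A budget is certified if $\Lambda_n(\rho)>\frac12$. The \emph{Pareto front} $\sP^{(n)}$ is the set of minimal elements of
\[
\big\{\rho\in\N^4 \ :\ \rho\le r,\ \ \Lambda_n(\rho)\le\tfrac12\big\}.
\]

\section{Collective certificate}\label{sec:collective}

\textbf{Budget allocations.}
An allocation specifies numbers $b^\add,b^\del\in\N^N$ of attribute flips per node, flipped adjacency entries $B\in\{0,1\}^{N\times N}$ and controlled nodes $a\in\{0,1\}^N$. For all nodes $n,i,j$, it must satisfy\footnote{This is the program of \citet[Appendix~C]{Schuchardt2021}. We correct two evident misprints: $b^\add$ in the global deletion constraint, and a stray index in one constraint on the variables $Q$ below.}
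\begin{gather}
\|b^\add\|_1\le r_1,\qquad \|b^\del\|_1\le r_2,\qquad
\sum_{(k,m):A_{km}=0}B_{km}\le r_3,\qquad \sum_{(k,m):A_{km}=1}B_{km}\le r_4,\label{eq:global}\\
b^\add_n\le a_n\ell^{(n)}_1,\qquad b^\del_n\le a_n\ell^{(n)}_2,\label{eq:locattr}\\
\sum_{m:A_{nm}=0}(B_{nm}+B_{mn})\le\ell^{(n)}_3,\qquad
\sum_{m:A_{nm}=1}(B_{nm}+B_{mn})\le\ell^{(n)}_4,\label{eq:locadj}\\
B_{ij}\le a_i+a_j,\qquad \|a\|_1\le\sigma.\label{eq:control}
\end{gather}
The amount that it spends inside $R_n$ is
\[
u^{(n)}=\Big((b^\add)^T\psi^{(n)},\ \ (b^\del)^T\psi^{(n)},\ \
\sum_{(i,j):A_{ij}=0}\Psi^{(n)}_{ij}B_{ij},\ \ \sum_{(i,j):A_{ij}=1}\Psi^{(n)}_{ij}B_{ij}\Big).
\]

\textbf{The integer program.}
The collective certificate $o^*$ is the minimum of $|\sT|-\sum_{n\in\sT}t_n$ over all allocations and all $t\in\{0,1\}^N$ such that, for every $n$,
\begin{equation}\label{eq:dominate}
t_n=1\quad\Longrightarrow\quad u^{(n)}\ge\rho\ \text{ for some }\rho\in\sP^{(n)}.
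\end{equation}
The original program writes (\ref{eq:dominate}) with auxiliary binary variables, as $\sum_\rho s^{(n)}_\rho\ge t_n$, $Q^{(n)}_{\rho,d}\ge s^{(n)}_\rho$ and $u^{(n)}_d\ge Q^{(n)}_{\rho,d}\,\rho_d$ for $\rho\in\sP^{(n)}$ and $1\le d\le4$. The two forms are equivalent, because $s^{(n)}_\rho$ can be set to $1$ exactly when $u^{(n)}\ge\rho$.

\textbf{Conventions.}
The original proof uses two conventions without stating them, and we adopt the same two. Appendix~\ref{app:conventions} shows that the theorem is false if either is dropped.
\begin{enumerate}[label=(C\arabic*),itemsep=2pt,topsep=0pt]
\item \emph{The allocated flips exist.} Some optimal solution asks no row of $X$ for more additions than it has zeros, or for more deletions than it has ones. This is automatic once the local budgets are capped at these numbers, which leaves the admissible graphs unchanged.
\item \emph{A tie is a successful attack.} There are $C\ge2$ classes, and the worst-case smoothed classifier may resolve a tie against $y_n$. \citet[Theorem~2]{Wang2021} make the same allowance for ties.
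\end{enumerate}

\section{Tightness proof}\label{sec:tight}

The certificate sees $h$ only through the probabilities $p_n$ and the fields $R_n$. The theorem provides a classifier with these same data, and an attack that leaves exactly $o^*$ of its target predictions intact.

\begin{theorem}[\citealp{Schuchardt2021}]\label{thm:main}
In the setting of Sections~\ref{sec:prelim} to~\ref{sec:collective}, there are an admissible graph $x'$ and a non-deterministic classifier $\tilde h$, with smoothed version $\tilde f$, such that
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt,topsep=0pt]
\item $\tilde f_n$ depends only on the bits in $R_n$, for every node $n$,
\item $\Pr[\tilde h_n(\phi(x))=y_n]=p_n$, for every node $n$, and
\item $\big|\{n\in\sT:\tilde f_n(x')=y_n\}\big|=o^*$.
\end{enumerate}
\end{theorem}

\textbf{Proof}: Fix an optimal solution as in (C1). Let $S$ consist of $b^\add_n$ zeros and $b^\del_n$ ones from each row $n$ of $X$, together with the adjacency positions marked by $B$. Then $c(S\cap R_n)=u^{(n)}$. The graph $x'=x^S$ is admissible: (\ref{eq:global}) gives (i), (\ref{eq:locattr}) and (\ref{eq:locadj}) give (ii), and (\ref{eq:locattr}) and (\ref{eq:control}) give (iii).

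By (\ref{eq:dominate}), we can choose for each node a witness $E_n\subseteq S\cap R_n$, with $c(E_n)\in\sP^{(n)}$ if $t_n=1$ and $E_n=\emptyset$ if $t_n=0$. For $n\in\sT$ we have
\begin{equation}\label{eq:witness}
\Lambda_n(c(E_n))>\tfrac12\quad\Longleftrightarrow\quad t_n=0.
\end{equation}
Indeed, $\Lambda_n\le\frac12$ on $\sP^{(n)}$ by definition. And if $t_n=0$ but $\Lambda_n(0)\le\frac12$, then $0\in\sP^{(n)}$, so setting $t_n=1$ would improve on the optimum.

Let $H_n$ be a minimizer of (\ref{eq:lp}) for $E=E_n$. On input $z$, let $\tilde h_n$ output $y_n$ with probability $H_n(q_{E_n}(z))$, and one fixed other class otherwise. For every graph $z$,
\begin{equation}\label{eq:score}
\Pr[\tilde h_n(\phi(z))=y_n]=\Ex\big[H_n\big(q_{E_n}(\phi(z))\big)\big].
\end{equation}
Since $\phi$ acts on each bit separately, the right-hand side depends only on the bits of $z$ in $E_n\subseteq R_n$, which gives (a). At $z=x$ it equals $p_n$ by the constraint in (\ref{eq:lp}), which gives (b). At $z=x'$ it equals the optimal value $\Lambda_n(c(E_n))$, because $x'$ agrees with $x^{E_n}$ on $E_n$. As $\tilde h_n$ uses only two classes, (C2) and (\ref{eq:witness}) show that a target has $\tilde f_n(x')=y_n$ exactly when $t_n=0$. There are $o^*$ such targets, which gives (c). $\square$

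\textbf{Comparison to the original proof.}
The proof in \citet[Appendix~E.2]{Schuchardt2021} handles untargeted, surviving and attacked nodes separately. It relies on three facts that do not appear above.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=0pt]
\item \emph{Validity of the base certificate.} Surviving nodes keep $h_n$, so (\ref{eq:lp}) must bound every classifier, including those that are not functions of $q_E$. This requires that the likelihood ratio is constant on the level sets of $q_E$ \citep[Proposition~3]{Bojchevski2020}, and the Neyman--Pearson argument of \citet{Lee2019}. We only need (\ref{eq:lp}) to have a minimizer.
\item \emph{The locality lemma.} Their Lemma~1 carries the guarantee for $f_n$ over from $x^{S\cap R_n}$ to $x^S$. We never evaluate $f$ on a perturbed graph.
\item \emph{Monotonicity.} Attacked nodes use (\ref{eq:lp}) at the budget $u^{(n)}$, so this budget must be uncertifiable whenever it dominates a point of $\sP^{(n)}$. Their Section~3 assumes this of base certificates. We use (\ref{eq:lp}) at the Pareto point itself.
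\end{itemize}

\textbf{Limitations.}
Like the original statement, Theorem~\ref{thm:main} says that the value $o^*$ is attained, so that no larger value can be guaranteed. The claim that $o^*$ is a lower bound for every classifier is separate from the theorem, and we neither use nor reprove it. That claim does need a valid base certificate. The theorem also says nothing about the linear relaxation of the integer program.

\section{Conclusion}

The tightness theorem for the collective certificate follows from the definitions of its two programs. The integer program supplies one perturbed graph and a witness for each node. The linear program supplies a classifier that reads only this witness. Its constraint fixes the clean probability, and its objective is the probability under attack.

\appendix

\section{Necessity of the conventions}\label{app:conventions}

The original proof uses (C1) when it flips the allocated number of bits in each row, and (C2) when it declares a node attacked once another class has probability at least $\frac12$. The following example, which plays no part in our proof, shows that no proof can avoid them.

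Take $N=2$, $D=1$, $X=0$, $A=0$, $\sT=\{1\}$ and $\sigma=2$. Let the global and local budgets all be $(k,0,0,0)$, with $k\in\{1,2\}$. Let $h$ always output class $1$, so that $y_1=1$ and $p_1=1$, and let $R_1$ consist of the single attribute of node $1$. Set $\theta_{X_\del}=\theta$ and the other flip probabilities to $0$.

Then $\phi(x)=x$ with probability $1$. For a set $E$ of $j$ attribute positions, $\phi(x^E)=x$ with probability $\theta^j$. The constraint in (\ref{eq:lp}) reads $H(j,0)=1$, so $\Lambda_1(j,0,0,0)=\theta^j$.

Suppose that $\tilde h$ satisfies (a) and (b). By (b), $\tilde h_1(x)=1$ with probability $1$, so after smoothing class $1$ has probability at least $\theta$ at both $x$ and $x^{R_1}$. By (a), the value of $\tilde f_1$ on any admissible graph equals its value on one of these two.

\textbf{Without (C1).}
Let $k=2$ and $\theta=0.6$, so that $\sP^{(1)}=\{(2,0,0,0)\}$. The program assigns two additions to the one attribute of node $1$ and returns $o^*=0$. But $\theta>\frac12$ forces $\tilde f_1=1$ on all admissible graphs, so (c) fails.

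\textbf{Without (C2).}
Let $k=1$ and $\theta=\frac12$. Now (C1) holds, $\sP^{(1)}=\{(1,0,0,0)\}$ and $o^*=0$. If ties go to $y_1$, or if $C=1$, then again $\tilde f_1=1$ on all admissible graphs, so (c) fails.

\end{document}
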